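# The price of few scenarios: FAST and the optimal cost–sample trade-off for linear constraints with log-concave uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** The FAST algorithm of Carè et al. (2011) reaches a violation level $\epsilon$ with far fewer than the $d/\epsilon$ scenarios of the standard scenario approach, and pays with a suboptimal cost. We ask how much of this price is due to FAST and how much to the lack of data. We answer for programs in $d$ variables with a fixed number of uncertain constraints $\delta_j^Tx\le1$, where each $\delta_j$ has zero mean and an unknown log-concave density, in the limit where first $d\to\infty$ and then $\epsilon\to0$. With $d\epsilon^{-r}$ scenarios, $0<r<1$, FAST keeps in the worst case exactly the fraction $r$ of the robust optimal gain over the origin. The best fraction that any algorithm can guarantee is a larger number $\rho(r)$, which we determine exactly. It lies between $2r/(1+r)$ and $4r/(1+3r)$. The algorithm that attains $\rho(r)$ is not computationally efficient. It rests on a structure theorem: up to a small error, each linear functional of a log-concave vector is one of polynomially many functionals plus independent Gaussian noise.

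*Keywords:* scenario approach, chance constraints, sample complexity, log-concave distributions, minimax optimality.

## 1. INTRODUCTION

Consider the uncertain program

$$\mathrm{UP}:\ \min_{x\in\mathcal X}\ c^Tx\quad\text{subject to: }\ \delta_j^Tx\le1,\quad j=1,\dots,m, \tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is known and $\delta=(\delta_1,\dots,\delta_m)$ is observed only through independent samples, called scenarios. The scenario approach enforces the sampled constraints. Its solution violates a new constraint with probability at most $\epsilon$ once the number of scenarios is of order $d/\epsilon$, see Calafiore and Campi (2006) and Campi and Garatti (2008).

FAST, due to Carè et al. (2011, 2014), needs fewer scenarios when a robustly feasible point is known. In (1) this point is the origin. FAST solves a scenario program with $N_1$ constraints, a multiple of $d$, and then *detunes* the solution toward the origin until about $\frac1\epsilon\ln\frac1\beta$ further constraints are met. The result is feasible at level $\epsilon$ with confidence $1-\beta$, but it may cost more than the robust solution. Carè et al. (2011) bound the gap after the run and report that it is often small.

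Moving along a ray is also the basis of the scaled scenario approach of Choi et al. (2024, 2026). They use of order $d\epsilon^{-r}$ scenarios, $r<1$, for distributions with a known tail index, and they give asymptotic feasibility and cost guarantees. Related scaling laws are in Blanchet et al. (2024). Nemirovski and Shapiro (2006) instead amplify the sampling distribution. These works analyse particular procedures, and leave open whether the same data could be used better.

This paper settles that question for fixed $m$ and zero-mean log-concave $\delta_j$, when first $d\to\infty$ and then $\epsilon\to0$. Call $-c^Tx$ the gain of $x$, and allow $d\epsilon^{-r}$ scenarios.

- The worst-case fraction of the robust optimal gain kept by FAST is exactly $r$ (Theorem 5).
- No algorithm can guarantee more than an explicit fraction $\rho(r)$ (Theorem 6).
- The fraction $\rho(r)$, which exceeds $r$, can be guaranteed, even against the chance-constrained optimum (Theorem 9).

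To our knowledge, neither the limit $\rho(r)$ nor the possibility of beating $r$ was known.

### 1.1 Idea behind the improvement

With $d\epsilon^{-r}$ scenarios, the tails of all functionals $\delta_j^Tx$ can be seen down to probability about $\epsilon^r$. Beyond that level a log-concave tail may stop, or it may go on exponentially. A decision that looks safe may therefore overshoot the constraint by a factor $1/r$ at level $\epsilon$. This is the price FAST pays.

In high dimension, however, a log-concave law has few non-Gaussian features. From the data one can build a short list of decisions with the following property. The unknown optimum can be written as $v+w$, where $v$ is in the list and $\delta_j^Tw$ looks like independent Gaussian noise over the visible range. The mirror image $v-w$ then looks as safe as the optimum, so it overshoots by at most $1/r$. The midpoint $v$ overshoots by at most $(1+1/r)/2$. Since the list is short, fresh scenarios can test all of it. A finer version of this argument leads to a differential inequality and to $\rho(r)$.

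### 1.2 Organization of the paper

Section 2 fixes the setting. Section 3 states and discusses the results, and Section 4 proves them. Section 5 gives numerical values.

## 2. BACKGROUND MATERIAL

*Assumption 1.* $\mathcal X$ is closed and convex and contains $0$. Each $\delta_j$ has zero mean and a log-concave density on $\mathbb R^d$. The dependence among $\delta_1,\dots,\delta_m$ is arbitrary. ∗

*Definition 2.* The *violation* of $x$ is $V(x)=\mathbb P\{\max_j\delta_j^Tx>1\}$, and its *gain* is $g(x)=-c^Tx$. We write $g_\epsilon=\sup\{g(x):x\in\mathcal X,\ V(x)\le\epsilon\}$. Thus $g_0$ is the robust optimal gain, and $0\le g_0\le g_\epsilon$. ∗

An algorithm knows $\mathcal X$, $c$, $\epsilon$ and the scenarios. Throughout, $m$ and $r\in(0,1)$ are fixed, and

$$p=\ln\tfrac1\epsilon,\qquad N=\lfloor d\epsilon^{-r}\rfloor,\qquad N_1=\lfloor N/2\rfloor,\qquad \eta=p^2\epsilon^r .$$

The symbol $o(1)$ refers to $\epsilon\to0$ and is uniform in $d$ and in the problem. "With high probability" means with probability tending to one, uniformly in the problem, as first $d\to\infty$ and then $\epsilon\to0$. Constants $C$ do not depend on $d$ or $\epsilon$. The norm $|\cdot|$ is Euclidean, also for tensors.

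We use the following facts on log-concave laws, see Lovász and Vempala (2007). Linear images and one-dimensional tail functions are log-concave. A closed half-space containing the mean has mass at least $1/e$ (Grünbaum's inequality). A one-dimensional density with standard deviation $\sigma$ is at most $1/\sigma$.

For a log-concave variable $\xi$, define $t_\ell(\xi)$ by $\mathbb P\{\xi>t_\ell(\xi)\}=e^{-\ell}$, and put $t_\ell(0)=0$.

*Lemma 3.* If $\xi$ is log-concave with zero mean and standard deviation $\sigma$, then $t_2(\xi)\ge\sigma/5$ and

$$t_\ell(\xi)\le\frac{\ell-1}{q-1}\,t_q(\xi),\qquad 1<q\le\ell. \tag{2}$$
∗

**Proof.** The map $\ell\mapsto t_\ell$ is concave and $t_1\ge0$, which gives (2). Also, $e^{-1}-e^{-2}\le\mathbb P\{0<\xi\le t_2\}\le t_2/\sigma$. □

Let $P_j$ be the law of $\delta_j$, and let $\hat P_j$ be its empirical law on the first $N_1$ scenarios.

*Lemma 4.* For small $\epsilon$, with probability at least $1-e^{-d}$, all $j$ and all half-spaces $H$ satisfy

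$$P_j(H)\le2\hat P_j(H)+\eta/2,\qquad \hat P_j(H)\le2P_j(H)+\eta/2. \tag{3}$$
∗

**Proof.** The Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) bound the probability of failure by $8m\,(2eN_1/(d+1))^{d+1}e^{-N_1\eta/8}$. Now use $N_1\eta\ge dp^2/3$ and $N_1\le de^{rp}$. □

## 3. THE PRICE OF FEW SCENARIOS

### 3.1 The price paid by FAST

Let $x^*_{N_1}$ solve (1) with the constraints of the first $N_1$ scenarios. Let $x^*=(1-\alpha^*)x^*_{N_1}$, where $\alpha^*\in[0,1]$ is the least value for which $x^*$ satisfies $N_2=\lceil p/\epsilon\rceil$ new scenarios. This is FAST with $\beta=\epsilon$, and $N_1+N_2\le N$ for large $d$. The proof of Theorem 3 in Carè et al. (2011) shows that, given $x^*_{N_1}$, the event $V(x^*)>\epsilon$ has probability at most $(1-\epsilon)^{N_2}\le\epsilon$.

*Theorem 5.* Fix $\gamma>0$.

(a) Under Assumption 1, with high probability, $V(x^*)\le\epsilon$ and $g(x^*)\ge(r-\gamma)g_0$.

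(b) There are problems satisfying Assumption 1, with $g_0>0$, for which $g(x^*)\le(r+\gamma)g_0$ with high probability. ∗

### 3.2 The price that every algorithm pays

For $\zeta>0$ and $\omega\in[0,r]$, let

$$Y(\omega)=\sqrt{2(r-\omega)},\qquad F_\zeta(\omega)=1-\omega-\max_{0\le y\le Y(\omega)}\Big(\zeta y-\frac{y^2}2\Big).$$

Call $\zeta$ *admissible* if $F_\zeta>0$ on $[0,r]$. Every small $\zeta$ is admissible. For admissible $\zeta$, set

$$D_\zeta(\omega)=\exp\Big(-\int_0^\omega\frac{dt}{F_\zeta(t)}\Big),\qquad h_\zeta=1-\min_{0\le\omega\le r}\frac{\zeta D_\zeta(\omega)}{\zeta+Y(\omega)},$$

and define

$$\rho(r)=\inf\{h_\zeta:\ \zeta\text{ admissible}\}. \tag{4}$$

*Theorem 6.* For every $\gamma>0$ there is $C=C(r,\gamma)$ with the following property. For any algorithm, possibly randomized, that uses $N$ scenarios and returns $\hat x$, there is a problem satisfying Assumption 1, with $\mathcal X=\mathbb R^d$, $g_0>0$ and $\delta_1=\dots=\delta_m$ symmetric, such that

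$$\mathbb P^N\{V(\hat x)\le\epsilon\ \text{ and }\ g(\hat x)\ge(\rho(r)+\gamma)g_0\}\le C\big(\epsilon^{1/C}+p/d\big).$$
∗

*Proposition 7.* For $0<r<1$,

$$\frac{2r}{1+r}\le\rho(r)\le\min\Big\{\frac{4r}{1+3r},\ \frac{1+r}2\Big\}. \tag{5}$$
∗

### 3.3 An algorithm that pays no more

A *split pair* is a zero-mean random vector $(A',B')$ with a log-concave density on $\mathbb R^2$, such that $B'$ is Gaussian and independent of $A'$. The next theorem provides the list.

*Theorem 8.* Given $m$ and $R,\tau>0$, there is $M$ such that the following holds for all $d\ge2$. Let $Q_1,\dots,Q_m$ be zero-mean laws on $\mathbb R^d$ with log-concave densities and covariances $\Sigma_j\preceq\mathrm{Id}$. Let $\mathcal C$ be a compact convex subset of $\{|x|\le R\}$.

Then there is a list $\mathcal N\subseteq\mathcal C$ of at most $d^M$ points such that every $x\in\mathcal C$ has a $v\in\mathcal N$ with this property. For each $j$, under $Q_j$, the pair $(A,B)=(\delta_j^Tv,\ \delta_j^T(x-v))$ satisfies one of the following:

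(i) $A$ or $B$ has standard deviation at most $\tau$;

(ii) $(A,B)$ has a density, and its law differs from that of a split pair by at most $\tau$ on every half-plane. ∗

The following algorithm is called LIST.

- INPUT: $\epsilon$, an accuracy $\gamma\in(0,\rho(r))$, and $N$ scenarios.

1. For each $j$, choose a zero-mean law $Q_j$ with a log-concave density such that $Q_j(H)\le2\hat P_j(H)+\eta$ and $\hat P_j(H)\le2Q_j(H)+\eta$ for all half-spaces $H$. Take the first suitable member of a fixed countable family that is dense in total variation among such laws. If there is none, return $0$.
2. Change coordinates so that the covariances of the $Q_j$ satisfy $\sum_j\Sigma_j=\mathrm{Id}$. Let $\mathcal C=\{x\in\mathcal X: x^T\Sigma_jx\le25\ \forall j\}$, $G=\max_{\mathcal C}g$ and $n=\lceil p^2\rceil$.
3. For $i=0,\dots,n$, apply Theorem 8 to $\{x\in\mathcal C:g(x)\ge iG/n\}$, with $R=5\sqrt m$ and $\tau=\eta$. Let $\mathcal N$ be the union of these lists and $\{0\}$.
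4. Put $\lambda=\rho(r)-\gamma/2$. Retain the points $\lambda v$, $v\in\mathcal N$, that violate at most a fraction $3\epsilon/4$ of the remaining $N-N_1$ scenarios.

- OUTPUT: a retained point $\hat x$ of largest gain.

*Theorem 9.* There is $\epsilon_0=\epsilon_0(r,\gamma,m)>0$ such that, for every $\epsilon<\epsilon_0$, the output of LIST satisfies

$$\mathbb P^N\{V(\hat x)\le\epsilon\ \text{ and }\ g(\hat x)\ge(\rho(r)-\gamma)g_\epsilon\}\to1\qquad\text{as }d\to\infty,$$

uniformly over the problems satisfying Assumption 1. ∗

### 3.4 Discussion

*The optimal trade-off.* Since $g_0\le g_\epsilon$, Theorems 6 and 9 show that $\rho(r)$ is the best attainable fraction for either benchmark. Assuming symmetry of the laws does not change it.

*How far FAST is from optimal.* Measure conservatism by the ratio of optimal gain to achieved gain, minus one. By (5), the worst-case conservatism $1/r-1$ of FAST is between two and four times the unavoidable amount $1/\rho(r)-1$. The fraction $1-r$ that FAST loses is at most twice $1-\rho(r)$, and this factor two is approached as $r\to1$.

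*Limitations.* LIST shows what the data allow. We do not know how to run its steps 1 and 3 efficiently, and we do not quantify how large $d$ must be in Theorem 9. Whether a polynomial-time algorithm can beat $r$ remains open. If $g_0=0$, as for Gaussian $\delta_j$, the cost bound in Theorem 5(a) is void, while Theorem 9 remains informative.

*Origin of the tools.* Theorem 5(a) is an elementary instance of the tail extrapolation used in the scaling literature cited above. The examples for Theorem 6 hide one direction in Gaussian noise, as in Diakonikolas et al. (2017).

Theorem 8 concerns all directions, and so complements the central limit theorem of Klartag (2007), which concerns most directions. Its proof borrows the Gaussian width of a set of gradients from Eldan (2018), and the iteration behind weak regularity from Frieze and Kannan (1999). Cumulant bounds and Appell polynomials like those in Section 4.3 appear in Bizeul et al. (2026) and in Balasubramanian and Kasiviswanathan (2026).

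## 4. PROOFS

### 4.1 Proof of Theorem 5

We work on the event (3).

(a) Every $x$ satisfying the first $N_1$ scenarios has $t_q(\delta_j^Tx)\le1$ for all $j$, where $q=\ln(1/\eta)=rp-2\ln p$. By Lemma 3 these $x$ form a bounded set, so $x^*_{N_1}$ exists. Almost surely $g(x^*_{N_1})\ge g_0$.

Put $\ell=p+\ln(2mp^2)$ and $\lambda=(q-1)/(\ell-1)=r-o(1)$. By (2), $V(\lambda x^*_{N_1})\le me^{-\ell}$. Hence $\lambda x^*_{N_1}$ satisfies all the new scenarios with probability at least $1-mN_2e^{-\ell}\ge1-1/p$. In that case $1-\alpha^*\ge\lambda$.

(b) Let $\mathcal X=\mathbb R^d$ and let all $\delta_j$ equal $(\xi,\nu,\Gamma)$. The three components are independent, $\xi$ has density $e^{-|t|}/2$, $\nu$ is uniform on $[-1,1]$, and $\Gamma$ is standard Gaussian in $\mathbb R^{d-2}$. Let $g(x)=bx_1+x_2$ with $b=(1+\gamma)rp$. Then $g_0=1$.

If $\ell\ge0$ and $\ell|x_1|+(1-1/p)|x_2|>1$, independence gives $V(x)\ge e^{-\ell}/(8p)$. Write $x=x^*_{N_1}$. With high probability $V(x)\le\eta$ and $V(x^*)\le\epsilon$, so

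$$rp|x_1|+|x_2|\le1+o(1),\qquad p|x_1^*|\le1+o(1). \tag{6}$$

By linear programming duality, $g(x)=\|\mu\|_1$ for some $\mu\ge0$ with $\sum_i\mu_i\xi^{(i)}=b$ and $\sum_i\mu_i\Gamma^{(i)}=0$. The theorem of Garnaev and Gluskin (1984) states that, with probability tending to one as $k\to\infty$, every $\mu$ in the kernel of a $k\times N_1$ Gaussian matrix satisfies $|\mu|\le C\sqrt{\ln(eN_1/k)/k}\,\|\mu\|_1$. Here this gives $|\mu|\le C\sqrt{p/d}\,\|\mu\|_1$.

The sum $\sum_i(\xi^{(i)}-rp)_+^2$ has mean $N_1\epsilon^r\le d$, so it is at most $d\sqrt p$ with high probability. By Cauchy–Schwarz, $b\le(rp+Cp^{3/4})\|\mu\|_1$. Therefore

$$(1+\gamma)rp\,x_1+x_2=g(x)\ge1+\gamma-o(1).$$

With (6), this forces $rp|x_1|\ge1-o(1)$ and hence $x_2=o(1)$. Then $x_2^*=o(1)$ too, and (6) gives $g(x^*)\le(1+\gamma)r+o(1)\le r+\gamma$. □

### 4.2 Proofs of Proposition 7 and Theorem 6

Both proofs use a planar construction. Fix an admissible $\zeta$ and write $F,D,h$ for $F_\zeta,D_\zeta,h_\zeta$.

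Define an even function $W$ by $W(1-D(\omega))=\omega$ for $\omega\in[0,r]$, and continue it affinely, with matching slope, beyond $1-D(r)$. Its slope at $1-D(\omega)$ is $F(\omega)/D(\omega)$. This is nondecreasing, because $(F/D)'=(F'+1)/D\ge0$. So $W$ is convex. Put

$$I_0(u,z)=W(u)+z^2/2,\qquad \mathcal L=\{I_0\le r\},\qquad y^*=(1,-\zeta).$$

Let $I$ be the supremum of the tangent planes of $I_0$ at the points of $\mathcal L$ with $u\ne0$. Then $I$ is even and convex, $0\le I\le I_0$, and $I=I_0$ on $\mathcal L$. By convexity, $I>r$ off $\mathcal L$.

At a point $(u,z)\in\mathcal L$ with $W(u)=\omega$, we have $|z|\le Y(\omega)$ and $W'(u)(1-u)\le F(\omega)$. So the tangent plane there takes at $y^*$ the value

$$\omega+W'(u)(1-u)-\zeta z-z^2/2\le1 .$$

Thus $I(y^*)\le1$.

Let $s=(1-h)/\zeta$. The definition of $h$ gives $D(\omega)\ge1-h+sY(\omega)$. Consequently

$$|u|+s|z|\le h\ \text{ on }\mathcal L,\qquad 1-s\zeta=h. \tag{7}$$

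In particular, $|u+sz|\le h$ on the convex hull $\mathcal K$ of $\mathcal L\cup\{\pm y^*\}$.

**Proof of Proposition 7.** Since $I(ry^*)\le r$, the point $ry^*$ lies in $\mathcal L$. By (7), $r(2-h)\le h$. This is the lower bound.

For the upper bound, the derivative of $D/(\zeta+Y)$ in $\omega$ has the sign of $F-Y(\zeta+Y)$. That quantity equals $1-r-2\zeta Y$ for $Y\le\zeta$, and $1-r-(\zeta+Y)^2/2$ for $Y\ge\zeta$. It increases with $\omega$, so a zero of it is a minimizer.

If $r\le1/5$, take $\zeta=(1-r)/(2\sqrt{2r})$. Then $F\ge(1-r)/2$, the minimizer is $\omega=0$, and $h=4r/(1+3r)$.

If $r\ge1/5$, take $\zeta^2=(1-r)/2$. Then $F\ge1-r-\zeta^2/4>0$, and the minimizer has $Y=\zeta$. Up to that point $F(\omega)=1-\omega-\zeta^2/2$, so there $D=(1-r)/(1-\zeta^2/2)$. Hence $h=(1+3r)/(3+r)$.

In each case $h$ is at most the right side of (5). □

**Proof of Theorem 6.** It suffices to prove the bound, for each admissible $\zeta$ and each $\gamma>0$, with $(1+2\gamma)h$ in place of $\rho(r)+\gamma$. We may assume that $\epsilon$ and $p/d$ are small.

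Put $p'=(1+\gamma)p$, and let $(U,Z)$ have density $f\propto e^{-p'I}\mathbb 1_{\mathcal K}$. For a unit vector $\theta\in\mathbb R^{d-1}$, let $P_\theta$ be the law of

$$\big(U,\ \sqrt{p'}\,Z\theta+\Gamma\big),$$

where $\Gamma$ is an independent standard Gaussian vector in $\theta^\perp$. This law is symmetric and log-concave. Let all $\delta_j$ equal this vector, and take $g(x)=x_1$. By (7), the point $(1,s\theta/\sqrt{p'})/h$ is robustly feasible. So $g_0\ge1/h$.

*A good decision must be aligned with $\theta$.* Write $x=(x_1,w)$, and let $w^\perp$ be the projection of $w$ on $\theta^\perp$. Let $\bar z=\max_{\mathcal K}|z|$. Call $x$ *aligned* if $\sqrt{p'}\,\bar z\,|w^T\theta|>|w^\perp|$.

The event $w^T\Gamma\ge|w^\perp|$ has probability above $1/7$ and is independent of $(U,Z)$. So a non-aligned $x$ has $V(x)\ge\mathbb P\{x_1U>1\}/7$.

Fix $t$ with $1/(1+2\gamma)<t<1/(1+\gamma)$. For large $p$, the set $ty^*+\mathcal L/p$ lies in $\mathcal K$, and on it $I\le t+r/p$ and $u>1/(1+2\gamma)$. Therefore

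$$\mathbb P\{U>1/(1+2\gamma)\}\ge e^{-p't}/(Cp^2)>7\epsilon .$$

It follows that any $x$ with $V(x)\le\epsilon$ and $g(x)\ge(1+2\gamma)hg_0$ is aligned.

*The data do not reveal $\theta$.* Let $f_0\propto e^{-p'I_0}$ on $\mathbb R^2$. Using $f_0$ in place of $f$ produces a law $P_0$ that does not depend on $\theta$.

Both normalizing constants are at least $\int_{\mathcal L}e^{-p'I_0}\ge1/(Cp^2)$. The unnormalized densities agree on $\mathcal L$, and each has mass at most $Ce^{-rp'}$ off $\mathcal L$. Also, $I_0-I$ is bounded on $\mathcal K$. Hence

$$\mathrm{KL}(P_\theta\|P_0)=\mathrm{KL}(f\|f_0)\le Cp^3e^{-rp'} .$$

The divergence for $N$ scenarios is then at most $Cdp^3\epsilon^{\gamma r}$.

Draw $\theta$ uniformly on the sphere. Under $P_0$, the output $\hat x$ is independent of $\theta$. By the bound on spherical caps, it is then aligned with probability at most $2e^{-d/(Cp)}$. Now use the inequality $P(E)\le(\mathrm{KL}(P\|P')+\ln2)/\ln(1/P'(E))$, valid for any laws $P,P'$ and event $E$. Under $P_\theta$, averaged over $\theta$, the output is aligned with probability at most $C(p^4\epsilon^{\gamma r}+p/d)$. Some $\theta$ satisfies this bound. □

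### 4.3 Proof of Theorem 8

*Step 1: cumulants suffice.* There is $k=k(R,\tau)\ge3$ such that (ii) holds for every zero-mean log-concave pair $(A,B)$ satisfying these conditions:

- both standard deviations lie in $[\tau,2R]$;
- the covariance, and all joint cumulants of orders $3,\dots,k$ that involve $B$, are at most $1/k$ in absolute value.

Otherwise, take counterexamples for $k\to\infty$. They have densities for large $k$, and uniformly exponential tails. So a subsequence converges, weakly and with all moments, to a log-concave pair.

In the limit, all mixed cumulants vanish, as do the cumulants of $B$ of order at least three. The log-Laplace transform is analytic near zero, so the limit is a split pair. Weak convergence to a law with a density is uniform over convex sets (Ranga Rao, 1962). This is a contradiction.

*Step 2: bounds on cumulant tensors.* Fix $j$, and write $\delta$ for a vector with law $Q_j$. Theorem 1.1 of Bizeul et al. (2026) gives the Poincaré inequality $\operatorname{Var}\phi(\delta)\le C_0\,\mathbb E|\nabla\phi(\delta)|^2$, with $C_0$ universal.

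Let $\Lambda(z)=\ln\mathbb Ee^{z^T\delta}$ and $\kappa_n=\nabla^n\Lambda(0)$. We claim that there is $L=L(k)$ such that every tensor $S$ of order $1\le n\le k$ satisfies

$$|\kappa_{n+1}(S,\cdot)|\le L|S|,\qquad|\kappa_{n+2}(S,\cdot,\cdot)|\le L|S|. \tag{8}$$

We may take $S$ symmetric. Define the polynomial

$$a_S(\delta)=\big\langle S,\nabla_z^ne^{z^T\delta-\Lambda(z)}\big|_{z=0}\big\rangle .$$

It has zero mean, and $\partial_ia_S=n\,a_{S(e_i,\cdot)}$. Induction with the Poincaré inequality gives $\mathbb Ea_S^2\le(n!)^2C_0^n|S|^2$.

Differentiating $\nabla\Lambda=\mathbb E[\delta e^{z^T\delta-\Lambda}]$ $n$ times gives $\kappa_{n+1}(S,\cdot)=\mathbb E[a_S\delta]$. Since $\Sigma_j\preceq\mathrm{Id}$, the first bound follows.

Differentiating $\nabla^2\Lambda+\nabla\Lambda\nabla\Lambda^T=\mathbb E[\delta\delta^Te^{z^T\delta-\Lambda}]$ $n$ times gives

$$\kappa_{n+2}(S,\cdot,\cdot)=\mathbb E[a_S\delta\delta^T]-\sum_{i=1}^{n-1}\binom ni(\kappa_{i+1}\otimes\kappa_{n-i+1})S .$$

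Here $\kappa_{i+1}$ is viewed as a map from tensors of order $i$ to vectors. The first bound controls the sum. The first term is controlled by Cauchy–Schwarz, because $\operatorname{Var}(\delta^TT\delta)\le4C_0|T|^2$ for every matrix $T$. This proves (8).

*Step 3: few test vectors.* Let $\mathcal Y$ be the set of vectors $\kappa_n(x_1,\dots,x_{n-1},\cdot)$, over all $j$, all $3\le n\le k$ and all $|x_i|\le1$. It is symmetric, and its elements have norm at most $L$.

Fix $j$ and $n$, and view $T_i=\kappa_n(e_i,\cdot)$ as a $d\times d^{n-2}$ matrix. The adjoint of the first bound in (8) gives $\|\sum_iT_iT_i^T\|\le L^2$. The second bound gives $\|\sum_iT_i^TT_i\|\le L^2$. For a standard Gaussian vector $\Gamma$, the matrix Gaussian series inequality (Tropp, 2015, Theorem 4.1.1) yields

$$\mathbb E\Big\|\sum_i\Gamma_iT_i\Big\|\le L\sqrt{2\ln(d+d^{n-2})}.$$

This operator norm dominates $y^T\Gamma$ for all $y\in\mathcal Y$ with the given $j$ and $n$. Hence $\mathbb E\sup_{y\in\mathcal Y}y^T\Gamma\le C\sqrt{\ln d}$.

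Put $\tau'=1/(2k(1+2R)^k)$. By Sudakov's inequality (Vershynin, 2018, Section 7.4), $\mathcal Y$ has a $\tau'/(2R)$-net $\mathcal Y'\subseteq\mathcal Y$ with at most $d^C$ points.

*Step 4: the list.* Enlarge $L$ so that $L\ge R$. Given $x\in\mathcal C$, start from a point $v\in\mathcal C$ chosen independently of $x$. While some

$$y\in\mathcal Y'\cup\{\pm\Sigma_1v,\dots,\pm\Sigma_mv\}$$

has $y^T(x-v)>\tau'$, replace $v$ by the projection of $v+\tau'y/L^2$ on $\mathcal C$.

Each update lowers $|x-v|^2$ by at least $(\tau'/L)^2$. So there are at most $(2RL/\tau')^2$ updates, each chosen among at most $d^C+2m$. All possible end points therefore form a list of at most $d^M$ points.

At termination, $|v^T\Sigma_j(x-v)|\le\tau'$ for all $j$, and $|y^T(x-v)|\le2\tau'$ for all $y\in\mathcal Y$. Since $|v|,|x-v|\le2R$, the covariance and the cumulants in Step 1 are at most $1/k$ in absolute value. Thus (i) or (ii) holds. □

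The earlier bound $C_0\le C\ln d$ of Klartag (2023) would give a list of size $\exp(C\ln^Cd)$, which also suffices for Theorem 9.

### 4.4 Proof of Theorem 9

Call two laws *$a$-close* if, on every half-space, each is at most four times the other plus $a$. The next lemma shows that the construction of Section 4.2 is the worst case.

*Lemma 10.* Let $(A,B)$ have zero mean and a log-concave density on $\mathbb R^2$. If its law is $p^3e^{-rp}$-close to that of a split pair $(A',B')$, then

$$t_p(A+B)\ge(\rho(r)-o(1))\,t_{p-1}(A),$$

uniformly over such pairs. ∗

**Proof.** *Depth functions.* Let $J(y)$ be the supremum of $-\ln\mathbb P\{(A,B)\in H\}$ over closed half-planes $H\ni y$. It is convex, being a supremum of convex functions indexed by the normal of $H$. Define $J'$ likewise for $(A',B')$. Writing $\wedge$ for the minimum, closeness gives

$$|J\wedge rp-J'\wedge rp|\le\ln(4+p^3).$$

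Let $J_1(t)=-\ln\min\{\mathbb P\{A'\ge t\},\mathbb P\{A'\le t\}\}$. Define $J_2$ likewise for $B'$, and put $\Phi(y)=J_1(y_1)+J_2(y_2)$. A half-plane containing $y$ contains a quadrant with vertex $y$, so $J'\le\Phi$.

Conversely, let $\ell=\Phi(y)\wedge rp$. The set $\{\Phi<\ell\}$ is open, convex and misses $y$. So some closed half-plane containing $y$ lies in $\{\Phi\ge\ell\}$. The variable $\Phi(A',B')$ is $\ln4$ plus two independent standard exponentials, so this half-plane has mass at most $4(1+\ell)e^{-\ell}$. Altogether,

$$|J\wedge rp-\Phi\wedge rp|\le C\ln p. \tag{9}$$

*Normalization.* Let $y^*$ be the mean of $(A,B)$ given $A\ge t_{p-1}(A)$. Its first coordinate $a$ is at least $t_{p-1}(A)>0$. Grünbaum's inequality for the conditional law gives $J(y^*)\le p$.

Let $\sigma$ be the standard deviation of $B'$, and use coordinates $y=(au,\sigma\sqrt p\,z)$. Write $y^*=(1,-\zeta_p)$ in these coordinates, and put $I=J/p$ and $W(u)=J_1(au)/p$. By (9) and the Gaussian tail estimate,

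$$e_p:=\sup_{u,z}\big|I(u,z)\wedge r-(W(u)+z^2/2)\wedge r\big|\to0. \tag{10}$$

Put $h_p=t_p(A+B)/a$ and $s_p=\sigma\sqrt p/a$. If $J(y)\le p$, then $\mathbb P\{A+B\ge y_1+y_2\}\ge e^{-p}$. Hence

$$I(u,z)\le1\ \Longrightarrow\ u+s_pz\le h_p. \tag{11}$$

If the lemma fails, then $h_p\to h<\rho(r)<1$ along some sequence of pairs with $p\to\infty$. Applying (11) at $y^*$ shows that $\zeta_p>0$ eventually.

*A differential inequality.* Since $W(0)\le1/p$, the function $u_p(\omega)=\max\{u:W(u)\le\omega\}$ is nonnegative, nondecreasing and concave for $\omega\ge1/p$. Fix $\omega\in(0,r)$ and $|z|<Y(\omega)$. For large $p$, (10) gives

$$I(u_p(\omega),z)\le\omega+z^2/2+e_p<r. \tag{12}$$

By (11), $u_p(\omega)\le h_p$. Along a subsequence, $u_p$ therefore converges locally uniformly on $(0,r)$ to a concave nondecreasing function $u$ with $0\le u\le h$.

Take a small fixed $t>0$. Apply the convexity of $I$ between $(u_p(\omega),z)$ and $y^*$, and then (10). This gives

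$$W\big((1-t)u_p(\omega)+t\big)+\tfrac12\big((1-t)z-t\zeta_p\big)^2\le(1-t)\big(\omega+\tfrac12z^2\big)+t+2e_p .$$

As $W\ge0$, the $\zeta_p$ are bounded, and we may assume $\zeta_p\to\zeta\ge0$. In the limit, $(1-t)u(\omega)+t\le u(\omega_t)$, where

$$\omega_t=\omega+t\big(1-\omega+\zeta z+\tfrac12z^2\big)+O(t^2).$$

Let $t\downarrow0$ and take the infimum over $|z|<Y(\omega)$. At every point where $u$ is differentiable, we obtain

$$1-u(\omega)\le u'(\omega)F_\zeta(\omega). \tag{13}$$

Since $u\le h<1$, it follows that $F_\zeta>0$ almost everywhere and that $1/F_\zeta$ is integrable on $(0,r)$. The function $F_\zeta$ is locally Lipschitz on $[0,r)$, so integrability excludes a zero there. Also $F_\zeta(r)=1-r>0$. Integrating (13) gives $1-u\le D_\zeta$.

*Conclusion.* For $0<z<Y(\omega)$, (11) and (12) give $u_p(\omega)+s_pz\le h_p$. At $y^*$ we have $1-s_p\zeta_p\le h_p$. Eliminate $s_p$, pass to the limit and let $z\uparrow Y(\omega)$:

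$$(1-h)(\zeta+Y(\omega))\le\zeta(1-u(\omega))\le\zeta D_\zeta(\omega).$$

Thus $\zeta>0$, $\zeta$ is admissible, and $h\ge h_\zeta\ge\rho(r)$. This is a contradiction. □

We now prove the theorem. Take $\epsilon$ small and work on the event (3). Any law within $\eta/4$ of $P_j$ in total variation passes the test in step 1, so that step succeeds. The selected $Q_j$ is $3\eta$-close to $P_j$. Put $\sigma_j(y)=(y^T\Sigma_jy)^{1/2}$. Quantiles below refer to the true laws $P_j$.

If $x\in\mathcal X$ and $V(x)\le\epsilon$, then $Q_j\{\delta_j^Tx>1\}\le4\epsilon+3\eta\le e^{-2}$. Lemma 3, applied to $Q_j$, gives $x\in\mathcal C$.

Conversely, Chebyshev's inequality under $Q_j$ gives $P_j\{\delta_j^Ty>8\sigma_j(y)\}\le1/16+3\eta\le e^{-2}$ for every $y$. By (2),

$$t_\ell(\delta_j^Ty)\le8\ell\,\sigma_j(y),\qquad\ell\ge2. \tag{14}$$

From now on let $\ell=p+\ln(2m)$. By (14), all points of $\mathcal C/(40\ell)$ have violation at most $\epsilon$. Hence $G\le40\ell g_\epsilon$.

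Since $V$ is lower semicontinuous and $\mathcal C$ is compact, some $x\in\mathcal C$ has $V(x)\le\epsilon$ and $g(x)=g_\epsilon$. Take the smallest set in step 3 that contains $x$, and let $v$ be the point that Theorem 8 assigns to $x$ there. Then

$$g(v)\ge g_\epsilon-G/n\ge(1-o(1))g_\epsilon. \tag{15}$$

Fix $j$, and let $A=\delta_j^Tv$ and $B=\delta_j^T(x-v)$. We have $t_p(A+B)\le1$. There are three cases.

- If $\sigma_j(v)\le\eta$, then $t_{p-1}(A)\le8p\eta$ by (14).
- If $\sigma_j(x-v)\le\eta$, a union bound and (14) give $t_{p-1}(A)\le t_p(A+B)+t_p(-B)\le1+8p\eta$.
- Otherwise (ii) holds under $Q_j$. Then $v$ and $x-v$ are linearly independent, so $(A,B)$ has a density under $P_j$ as well. Its law under $P_j$ is $7\eta$-close to that of a split pair. Since $7\eta\le p^3e^{-rp}$, Lemma 10 applies.

In all cases $t_{p-1}(A)\le1/\rho(r)+o(1)$. By (2), $t_\ell(A)\le1/\lambda$ for small $\epsilon$. Therefore

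$$V(\lambda v)\le me^{-\ell}=\epsilon/2 .$$

By (15), also $g(\lambda v)\ge(\rho(r)-\gamma)g_\epsilon$.

Finally, $\mathcal N$ depends only on the first $N_1$ scenarios. It has at most $(n+1)d^M+1$ points, where $M$ does not depend on $d$. By Hoeffding's inequality, all empirical violations in step 4 are within $\epsilon/4$ of the true ones, except with probability

$$2|\mathcal N|\exp\big(-(N-N_1)\epsilon^2/8\big),$$

which tends to zero as $d\to\infty$. On that event $\lambda v$ is retained, and every retained point has violation at most $\epsilon$. □

## 5. AN EXAMPLE

The table compares the limiting worst-case fractions. The last row is a numerical evaluation of (4), rounded to two decimals, and is not used in any proof.

| Exponent $r$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| FAST | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
| Optimum $\rho(r)$ | 0.26 | 0.49 | 0.71 | 0.87 | 0.95 |

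Suppose that a designer wants to keep half of the robust optimal gain. In the limit considered here, FAST needs the exponent $r=1/2$. By (5), the exponent $1/3$ suffices for LIST, and no exponent below $1/5$ suffices for any algorithm. Numerically, the threshold is near $0.26$.
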